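# Clipped Multipliers Accelerate: The Worst-Case Regret of Saddle Point Methods in Networked Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how the regret of the online saddle point method depends on its two step sizes, on the bound placed on its multipliers, and on the network. With the common step size proposed by Koppel, Jakubiec and Ribeiro, the worst-case regret is linear in the horizon $T$ on every connected network. This contradicts the $O(\sqrt T)$ guarantee stated for that method. With reciprocal step sizes and an extrapolated, tightly clipped multiplier, the global regret of $N$ agents is $O(N\sqrt{\tau T})$, where $\tau$ is a cut parameter that can be made at most eight times the average hop distance. Shrinking the multipliers instead gives $O(N\rho^{-1/4}\sqrt T)$ for any gossip matrix with spectral gap $\rho$. For global regret these bounds improve on those of accelerated gossip, although the agents use no blocks or inner loops and transmit only their plays. On cycles and tori they are the best possible dimension-free bounds for any algorithm. On these networks we also find the worst-case regret of the clipped method, up to constants, as a function of all three parameters. The formula shows that clipping is the cause of the acceleration.**

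## I. Introduction

In networked online convex optimization, each agent observes its own stream of convex losses but is judged on the sum of all streams. Koppel, Jakubiec and Ribeiro [1] proposed to coordinate such agents with Lagrange multipliers updated by the Arrow-Hurwicz method [2]. In their scheme a round consists of one primal and one dual step, and no gradient is transmitted. They asked whether the scheme learns, how its speed depends on topology, and whether it is better than averaging. The last two questions were studied by simulation. This paper answers all three with matching upper and lower bounds.

A centralized learner facing the sum of $N$ Lipschitz losses has regret $O(N\sqrt T)$ [3]. For agents that average once per round with a gossip matrix of spectral gap $\rho$, the known bounds carry an additional factor $\rho^{-1/2}$ [4]–[6]. Wan et al. [6] obtained $O(N\rho^{-1/4}\sqrt{T\log N})$ for every agent, and a lower bound $\Omega(N\rho^{-1/4}\sqrt T)$ for the worst agent on cycles. Their algorithm freezes the plays for a block of rounds while an accelerated gossip routine averages gradients, as does its recent extension [7]. For a network of diameter $D$, the order $N\sqrt{DT}$ can also be reached by relaying gradients and treating them as delayed feedback [8]. We know of no published method that attains the accelerated order by exchanging only plays and updating in every round.

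Undamped saddle point iterations are known to oscillate [9]. Remedies include adding an averaging term [10], regularizing the multipliers [11], [12], and replacing them with an exact total variation penalty [13], [14]. In offline optimization, the extrapolated iteration of Chambolle and Pock [15] with unequal step sizes leads to optimal communication complexity [16], [17]. We borrow both the extrapolation and the unequal steps. The offline analyses, however, need only the *time averages* of the iterates to agree. Regret is charged to the iterates themselves, and an adversary can drive these at a resonant frequency of the network.

Our main technical result is that the projection of the multipliers, which [1] uses to keep gradients bounded, limits this resonance to the optimal level. Section II defines the regrets and the cut parameter, and Section III states the algorithm. Section IV bounds the regret for clipped multipliers (Theorem 1) and shrunk multipliers (Theorem 2), and then treats individual agents (Theorem 3). The proofs apply one energy inequality twice: against the optimal action, and against each agent's own smoothed trajectory. Section V proves a lower bound for the iteration (Theorem 4), which refutes Theorems 1 and 2 of [1] and matches our upper bound on tori. It also compares the method with arbitrary algorithms and with averaging. Section VI concludes.

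## II. Regret and Network Cuts

Consider a connected undirected graph with nodes $1,\dots,N$, where $N\ge2$. It has edge set $\mathcal E$, neighborhoods $n_j$, hop distance $d(i,j)$, diameter $D$ and maximum degree $\Delta$. In round $t$, agent $j$ plays $x_{j,t}\in X\subseteq\mathbb R^p$, then observes a convex function $f_{j,t}$, and then sends a message to its neighbors. The functions are arbitrary. If $x^*$ minimizes $\sum_{t=1}^T\sum_i f_{i,t}$ over $X$, the local regret of agent $j$ is

$$\mathbf{Reg}_T^j=\sum_{t=1}^T\sum_{i=1}^N\big[f_{i,t}(x_{j,t})-f_{i,t}(x^*)\big].\tag{1}$$

For a probability vector $\omega$ on the nodes, let $\mathbf{Reg}_T^\omega=\sum_j\omega_j\mathbf{Reg}_T^j$. Uniform $\omega$ gives the global networked regret $\mathbf{Reg}_T$ of [1], and a point mass gives a local regret. The disagreement of a stacked vector $z=[z_1;\dots;z_N]$ is

$$\operatorname{dis}(z)=\sum_{i,j}\omega_j\|z_i-z_j\|.\tag{2}$$

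We give the edges weights $w_e\ge0$, normalized so that $\sum_e w_e\le N/8$. Write $\partial S$ for the set of edges leaving a node set $S$. A number $\tau$ is a *cut bound* if

$$|S|\,\omega(S^c)+|S^c|\,\omega(S)\le\tau\,w(\partial S)\qquad\text{for all }S.\tag{3}$$

Some node has weighted degree at most $1/4$. Applying (3) to that node shows that $\tau\ge4$. Two choices of weights are of particular interest.

### A. Uniform weights

Let $\omega$ be uniform and $w_e=1/(4\Delta)$. Then $\tau=8\Delta/\Phi$ is a cut bound, where $\Phi=\min_{0<|S|\le N/2}|\partial S|/|S|$ is the edge expansion.

On the torus $\mathbb Z_L^q$ with $L\ge3$, which is a cycle when $q=1$, we may take $\tau=4qL$. To see this, send $1/N$ units between each ordered pair of nodes, correcting one coordinate at a time by a translation-invariant shortest route. Each edge carries at most $L/2$ units. The left side of (3) is therefore at most $|\partial S|L/2=4qL\,w(\partial S)$.

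### B. Shortest-path weights

On any graph and for any $\omega$, send $\omega_j$ units from each $i$ to each $j$ along a shortest path. Let $\ell_e$ be the resulting load on edge $e$. The loads sum to $N\bar d$, where

$$\bar d=\frac1N\sum_{i,j}\omega_j\,d(i,j)\le D.$$

The load on $\partial S$ is at least the left side of (3). Hence the weights $w_e=\ell_e/(8\bar d)$ are properly normalized and have cut bound $\tau=8\bar d$. The same holds with $D$ in place of $\bar d$.

## III. Saddle Point Algorithm

Orient each edge $e=(j,k)$ and put $(Cz)_e=z_j-z_k$. Give node $j$ the mass

$$m_j=\max\Big\{1,\;N\omega_j,\;4\sum_{k\in n_j}w_{jk}\Big\}.$$

All masses equal one in the setting of Section II-A. For node vectors write $\|z\|_m^2=\sum_jm_j\|z_j\|^2$. For edge vectors write $\langle\lambda,\lambda'\rangle_w=\sum_ew_e\lambda_e^T\lambda'_e$, with norm $\|\cdot\|_w$, and $|\lambda|_w=\sum_ew_e\|\lambda_e\|$. The normalization of the weights and the inequality $\|z_j-z_k\|^2\le2\|z_j\|^2+2\|z_k\|^2$ give

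$$\sum_jm_j\le3N,\qquad\|Cz\|_w^2\le\tfrac12\|z\|_m^2.\tag{4}$$

The algorithm takes one ascent step and one descent step on the Lagrangian $\sum_if_{i,t}(x_i)+\langle\lambda,Cx\rangle_w$. It starts from $x_{j,1}=0$ and $\lambda_{jk,0}=0$. In round $t$, agent $j$ takes a subgradient $g_{j,t}\in\partial f_{j,t}(x_{j,t})$, receives the plays of its neighbors, and computes

$$\lambda_{jk,t}=\mathcal S\big[\lambda_{jk,t-1}+\beta(x_{j,t}-x_{k,t})\big],\tag{5}$$

$$\bar\lambda_{jk,t}=\lambda_{jk,t-1}+\theta\,(\lambda_{jk,t}-\lambda_{jk,t-1}),\tag{6}$$

$$x_{j,t+1}=\mathcal P_X\Big[x_{j,t}-\frac{\epsilon}{m_j}\Big(g_{j,t}+\sum_{k\in n_j}w_{jk}\bar\lambda_{jk,t}\Big)\Big].\tag{7}$$

Here $\epsilon$ and $\beta$ are the primal and dual step sizes, and $\mathcal P_X$ is Euclidean projection. Our upper bounds use $\theta=2$, the extrapolation of [15]. The map $\mathcal S$ is one of the following.

- *Clipping:* projection onto the ball of radius $c$ about the origin. The value $c=\infty$ means no projection.
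- *Shrinking:* multiplication by $1-\alpha$, where $0<\alpha<1$.

Both maps are odd, so $\lambda_{kj,t}=-\lambda_{jk,t}$. Each endpoint can therefore maintain the multiplier of an edge by itself, and plays are the only messages. We write $\lambda_t$ for the vector of multipliers on the oriented edges.

**Remark 1** For $p=1$ and multiplier sets $[-C_\lambda,C_\lambda]$, the iteration (17)–(18) of [1] is the clipped iteration with uniform weights and

$$\theta=0,\qquad\beta=8\Delta\epsilon,\qquad c=8\Delta C_\lambda.\tag{8}$$

Our $\lambda_{jk,t-1}$ is $8\Delta$ times the multiplier with index $t$ there. Lemma 1 of [1] holds for a fixed comparison multiplier, so it involves the disagreements only through $\sum_tCx_t$. The proofs of the two theorems in [1] apply it to the multiplier in their equation (50), which depends on $t$. Corollary 1 below shows that the conclusions themselves fail.

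**Remark 2** The following picture is not used in the proofs. Regard $x_j$ as a velocity and $\lambda_e$ as the tension of a spring. Then (5)–(7) is a wave equation forced by the gradients. A wave crosses a cycle in order $D$ rounds, whereas averaging needs order $D^2$. Waves can also resonate, but a clipped spring yields at tension $c$ and absorbs the excess energy.

## IV. Regret Bounds

We work under the following assumptions.

**Assumption 1** *The set $X$ is closed and convex, contains the origin, and lies in the ball of radius $R$ about the origin.*

**Assumption 2** *Each $f_{i,t}:\mathbb R^p\to\mathbb R$ is convex and $K$-Lipschitz.*

**Assumption 3** *The step sizes satisfy $\epsilon\beta\le1/2$.*

Throughout this section $\theta=2$, and sums over $t$ run from $1$ to $T$. We also write $x^*$ for the stack of $N$ copies of the optimal action. Since $f_{i,t}(x_{j,t})\le f_{i,t}(x_{i,t})+K\|x_{i,t}-x_{j,t}\|$, convexity gives

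$$\mathbf{Reg}_T^\omega\le\sum_tg_t^T(x_t-x^*)+K\sum_t\operatorname{dis}(x_t).\tag{9}$$

Let $\pi_t$ be the part of $Cx_t$ that the map $\mathcal S$ discards, defined by

$$Cx_t=\frac{\lambda_t-\lambda_{t-1}}{\beta}+\pi_t.\tag{10}$$

Define also

$$\Pi=\sum_t\langle\lambda_t,\pi_t\rangle_w,\qquad U=\frac1{4\beta}\sum_t\|\lambda_t-\lambda_{t-1}\|_w^2,\qquad E=\epsilon NK^2T+\frac{NR^2}{8\epsilon}.$$

For both choices of $\mathcal S$, the block $\pi_{e,t}$ is a nonnegative multiple of $\lambda_{e,t}$, so $\Pi\ge0$. The first lemma is an energy inequality whose comparator may change with time and may differ between agents.

**Lemma 1** *Under Assumptions 1–3, every sequence $v_1,\dots,v_T\in X^N$ satisfies*

$$\sum_tg_t^T(x_t-v_t)+\Pi+U\le\frac1{2\epsilon}\sum_t\big(\|x_t-v_t\|_m^2-\|x_{t+1}-v_t\|_m^2\big)+\sum_t\langle\bar\lambda_t,Cv_t\rangle_w+E.\tag{11}$$

**Proof:** Put $\delta_t=x_{t+1}-x_t$. The optimality condition of the projection in (7), summed over the agents, reads

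$$g_t^T(x_{t+1}-v_t)+\langle\bar\lambda_t,Cx_{t+1}-Cv_t\rangle_w\le\frac1{2\epsilon}\big(\|x_t-v_t\|_m^2-\|x_{t+1}-v_t\|_m^2-\|\delta_t\|_m^2\big).\tag{12}$$

Because $m_j\ge1$, Young's inequality gives

$$-g_t^T\delta_t\le\epsilon NK^2+\frac1{4\epsilon}\|\delta_t\|_m^2.\tag{13}$$

It remains to bound $\sum_t\langle\bar\lambda_t,Cx_{t+1}\rangle_w$ from below. With $\bar\lambda_t=2\lambda_t-\lambda_{t-1}$ we have the identity

$$\langle\bar\lambda_t,Cx_{t+1}\rangle_w=\langle\lambda_t,Cx_t\rangle_w+\langle\lambda_t-\lambda_{t-1},C\delta_t\rangle_w+\big[\langle\lambda_t,Cx_{t+1}\rangle_w-\langle\lambda_{t-1},Cx_t\rangle_w\big].$$

By (10) and $\lambda_0=0$, the first terms sum to $\|\lambda_T\|_w^2/(2\beta)+2U+\Pi$. By Young's inequality, (4) and Assumption 3, the second terms sum to at least

$$-U-\beta\sum_t\|C\delta_t\|_w^2\ge-U-\frac1{4\epsilon}\sum_t\|\delta_t\|_m^2.$$

The brackets telescope to $\langle\lambda_T,Cx_{T+1}\rangle_w$, and

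$$\frac{\|\lambda_T\|_w^2}{2\beta}+\langle\lambda_T,Cx_{T+1}\rangle_w\ge-\frac\beta2\|Cx_{T+1}\|_w^2\ge-\frac\beta2\cdot4R^2\cdot\frac N8\ge-\frac{NR^2}{8\epsilon}.$$

Consequently,

$$\sum_t\langle\bar\lambda_t,Cx_{t+1}\rangle_w\ge\Pi+U-\frac1{4\epsilon}\sum_t\|\delta_t\|_m^2-\frac{NR^2}{8\epsilon}.\tag{14}$$

Sum (12) and (13) over $t$ and insert (14). The terms in $\|\delta_t\|_m^2$ cancel, which leaves (11). ■

Take $v_t=x^*$, for which $Cv_t=0$. Combining (11) with (4) and (9) gives

$$\mathbf{Reg}_T^\omega\le\frac{3NR^2}{2\epsilon}+E-\Pi-U+K\sum_t\operatorname{dis}(x_t).\tag{15}$$

The disagreement must therefore be paid for by $\Pi$ or by $U$. Paying with $U$ gives only the unaccelerated rate. To pay with $\Pi$, we split each trajectory into a slow and a fast part.

For $\alpha\in(0,1)$ and any sequence $z_t$, define its moving average by

$$\hat z_0=0,\qquad\hat z_t=(1-\alpha)\hat z_{t-1}+\alpha z_t.$$

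The slow part of the plays is $y_t=\hat x_t$, which appears only in the analysis. The next lemma controls the fast part by using $y_t$ as the comparator. Testing against such a time regularization is a familiar device for parabolic equations [18].

**Lemma 2** *Let Assumptions 1–3 hold, and set $A=NR^2/\epsilon$ and $B=\epsilon NK^2T/\alpha$. Suppose that*

$$\sum_t\langle\bar\lambda_t,Cy_t\rangle_w\le3\Pi+B\qquad\text{and}\qquad K\sum_t\operatorname{dis}(y_t)\le\frac\Pi4+B.\tag{16}$$

*Then*

$$K\sum_t\operatorname{dis}(x_t)\le\frac\Pi2+\frac A{64}+11B\qquad\text{and}\qquad\mathbf{Reg}_T^\omega\le2A+12B.\tag{17}$$

**Proof:** Put $h_t=x_t-y_t$, $H=\sum_t\|h_t\|_m^2$ and $a=K\sqrt{NTH}$. The vector $y_t$ is a convex combination of plays and the origin, so $y_t\in X^N$. Moreover $h_1=0$ and $x_{t+1}-y_t=h_{t+1}/(1-\alpha)$. Since $(1-\alpha)^{-2}\ge1+2\alpha$,

$$\frac1{2\epsilon}\sum_t\big(\|x_t-y_t\|_m^2-\|x_{t+1}-y_t\|_m^2\big)\le-\frac\alpha\epsilon H=-\frac{a^2}B.$$

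The Cauchy-Schwarz inequality gives $\sum_tg_t^Th_t\ge-a$. Now apply Lemma 1 with $v_t=y_t$, and use the first condition in (16) together with $E\le A/8+B$. This yields

$$\frac{a^2}B-a\le2\Pi+\frac A8+2B.$$

From $(a-17B/2)^2\ge0$ we get $a^2/B-a\ge16a-289B/4$. Hence

$$2a\le\frac\Pi4+\frac A{64}+10B.\tag{18}$$

Because $m_j\ge\max\{1,N\omega_j\}$,

$$\operatorname{dis}(h_t)\le\sum_i\|h_{i,t}\|+N\sum_j\omega_j\|h_{j,t}\|\le2\sqrt N\,\|h_t\|_m,$$

and so $K\sum_t\operatorname{dis}(h_t)\le2a$. Since $\operatorname{dis}(x_t)\le\operatorname{dis}(y_t)+\operatorname{dis}(h_t)$, adding (18) to the second condition in (16) proves the first bound in (17). Substituting that bound in (15) proves the second. ■

We can now state the main result.

**Theorem 1** *Let Assumptions 1–3 hold, let $\tau$ be a cut bound, and clip the multipliers at a radius $c\in[4K\tau,\infty]$. For every sequence of losses,*

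$$\mathbf{Reg}_T^\omega\le\frac{2NR^2}\epsilon+12NKT\min\Big\{c\sqrt{\frac\epsilon\beta},\;\frac{K\tau^2}\beta\Big\}.\tag{19}$$

*In particular, the choice $c=4K\tau$, $\epsilon=R/(6K\sqrt{\tau T})$, $\beta=1/(2\epsilon)$ gives*

$$\mathbf{Reg}_T^\omega\le24\,NKR\sqrt{\tau T}.\tag{20}$$

**Proof:** We first record the standard consequence of (3) that

$$\operatorname{dis}(z)\le\tau\,|Cz|_w\qquad\text{for all }z.\tag{21}$$

For $p=1$, apply (3) to the level sets $\{i:z_i>s\}$ and integrate over $s$. For general $p$, apply the scalar case to $u^Tz_1,\dots,u^Tz_N$ and average over a standard Gaussian vector $u$.

Suppose that $c$ is finite. If $\pi_{e,t}\ne0$ then $\|\lambda_{e,t}\|=c$, so $\Pi=c\sum_t|\pi_t|_w$. Choose $\alpha=(K/c)\sqrt{\epsilon\beta}$, which is less than one. With this choice,

$$B=NKTc\sqrt{\epsilon/\beta}=\alpha c^2NT/\beta.$$

Taking moving averages in (10) gives

$$Cy_t=\frac{\hat\lambda_t-\hat\lambda_{t-1}}\beta+\hat\pi_t=\frac\alpha\beta(\lambda_t-\hat\lambda_{t-1})+\hat\pi_t.$$

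Every block of $\lambda_t-\hat\lambda_{t-1}$ has norm at most $2c$, and $\sum_t|\hat\pi_t|_w\le\sum_t|\pi_t|_w$. As the weights sum to at most $N/8$,

$$c\sum_t|Cy_t|_w\le\Pi+\frac B4.\tag{22}$$

The blocks of $\bar\lambda_t$ have norm at most $3c$, so (22) gives the first condition in (16). Since $K\tau\le c/4$, (21) and (22) give the second. Lemma 2 now proves (19) with the first entry of the minimum.

For the second entry, allow $c=\infty$, in which case $\pi_t=0$. Use (21), (10) and the scalar inequality $K\tau s\le s^2/4+K^2\tau^2$ to obtain

$$K\sum_t\operatorname{dis}(x_t)\le K\tau\sum_t\Big(\frac{|\lambda_t-\lambda_{t-1}|_w}\beta+|\pi_t|_w\Big)\le U+\frac{NK^2\tau^2T}{8\beta}+\frac\Pi4.$$

Insert this in (15). Because $\epsilon\le1/(2\beta)$ and $\tau\ge4$, the regret is at most $2NR^2/\epsilon+NK^2\tau^2T/\beta$. This completes the proof of (19).

For the stated parameters, $2A+12B=(12+8\sqrt2)NKR\sqrt{\tau T}$, which gives (20). ■

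With shortest-path weights, (20) is at most $68NKR\sqrt{\bar d\,T}$ on every connected graph. Every gossip matrix satisfies $D=O(\rho^{-1/2}\log N)$ by the Chebyshev polynomial bound [19]. The order of (20) is therefore never worse than that of [6], and it can be much better. On a complete binary tree $\sqrt{\bar d}=O(\sqrt{\log N})$, while every gossip matrix has $\rho^{-1/4}=\Omega(N^{1/4})$. On tori and bounded-degree expanders, uniform weights suffice and all agents run the same rule.

When a gossip matrix is prescribed, as in [6], shrinking gives a bound directly in terms of its spectral gap.

**Theorem 2** *Let Assumptions 1–2 hold and let $\omega$ be uniform. Let $W$ be a symmetric doubly stochastic matrix supported on the edges and the diagonal, with second largest singular value $1-\rho<1$. Use shrinking with*

$$w_{jk}=\frac{W_{jk}}4,\qquad\alpha=\frac{\sqrt\rho}5,\qquad\epsilon=\frac{R\rho^{1/4}}{6K\sqrt T},\qquad\beta=\frac1{2\epsilon}.$$

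*Then all masses equal one, and for every sequence of losses*

$$\mathbf{Reg}_T\le22\,NKR\,\rho^{-1/4}\sqrt T.\tag{23}$$

**Proof:** Every weighted degree is at most $1/4$, so the weights are properly normalized and $m_j=1$. From (5) and (10),

$$\pi_t=\frac{\alpha}{(1-\alpha)\beta}\,\lambda_t=(1-\alpha)\pi_{t-1}+\alpha Cx_t,\qquad\pi_0:=0.$$

Use the same $\alpha$ in the moving average. Then $Cy_t=\pi_t$, and

$$\Pi=\frac{(1-\alpha)\beta}\alpha\sum_t\|Cy_t\|_w^2.$$

By the Cauchy-Schwarz inequality, $\sum_t\langle2\lambda_t-\lambda_{t-1},\pi_t\rangle_w\le3\Pi$. This is the first condition in (16).

For any $z$ with mean $\bar z$ we have

$$\operatorname{dis}(z)^2\le2N\sum_i\|z_i-\bar z\|^2\le\frac{8N}\rho\|Cz\|_w^2.$$

It follows that

$$K\sum_t\operatorname{dis}(y_t)\le\sqrt{\frac{8NK^2T\alpha\,\Pi}{\rho(1-\alpha)\beta}}\le\frac\Pi4+\frac{16\alpha^2}{\rho(1-\alpha)}B\le\frac\Pi4+B.$$

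Lemma 2 applies, and $2A+12B$ equals the right side of (23). ■

For global regret, Theorem 2 removes both the blocks and the factor $\sqrt{\log N}$ from the bound of [6].

We turn to local regrets. Theorem 1 with $\omega$ concentrated at one node already bounds the regret of any designated agent. The next theorem treats all agents in the same run.

**Theorem 3** *Let Assumptions 1–2 hold.*

*(i) Use the parameters of (20) with uniform weights, or those of (23), and let $\mathcal B$ be the right side of that bound. Then*

$$\frac1N\sum_j\big|\mathbf{Reg}_T^j-\mathbf{Reg}_T\big|\le K\sum_t\operatorname{dis}(x_t)\le2\mathcal B.$$

*Hence every local regret is at most $(1+2N)\mathcal B$, and all but a fraction $\eta$ of them are at most $(1+2/\eta)\mathcal B$.*

*(ii) Let $\omega$ be concentrated at a node $r$. Use the weights $\ell_e/(8D)$ and the parameters of (20) with $\tau=8D$. Suppose that the iterates of $r$ are also relayed, and that agent $j$ plays $x_{r,t-d(j,r)}$ (the origin if the index is not positive) while still computing (5)–(7). Then every agent has regret at most $71NKR\sqrt{DT}$.*

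**Proof:** (i) The first inequality holds because $\sum_if_{i,t}$ is $NK$-Lipschitz. For the second, let $v_t$ consist of $N$ copies of the mean play at time $t$. Then $Cv_t=0$ and $x_1=v_1$. The masses equal one, so $\|x_{t+1}-v_{t+1}\|_m\le\|x_{t+1}-v_t\|_m$. The first sum on the right of (11) is therefore nonpositive, and

$$\Pi\le K\sum_t\sum_i\|x_{i,t}-v_{i,t}\|+E\le K\sum_t\operatorname{dis}(x_t)+E.$$

Together with (17), this gives

$$K\sum_t\operatorname{dis}(x_t)\le E+\frac A{32}+22B\le2(2A+12B)\le2\mathcal B.$$

The remaining claims follow from Markov's inequality.

(ii) We have $m_r\ge N$ and $c=32KD$, and the weighted degree of $r$ is $(N-1)/(8D)$. By (7),

$$\|x_{r,t+1}-x_{r,t}\|\le\frac\epsilon N\big(K+12K(N-1)\big)\le12\epsilon K.$$

A lag of at most $D$ rounds thus adds at most $12\epsilon NK^2DT=\frac14NKR\sqrt{8DT}$ to the regret of $r$. By (20), the total is less than $71NKR\sqrt{DT}$. ■

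**Remark 3** Theorems 1 and 2 remain valid if each agent projects onto a private set $X_j$ satisfying Assumption 1, with $x^*$ taken in $\bigcap_jX_j$. Their proofs need only that $x^*$ and $y_t$ lie in $\prod_jX_j$. Each play is then feasible for its own agent, though not necessarily for the others.

## V. Worst-Case Analysis

We now show that each term of (19) is needed. In this section $X$ is the ball of radius $R$ and $\omega$ is uniform.

### A. Step sizes

Use uniform weights, and let $\mathcal L$ be the weighted Laplacian, $(\mathcal Lz)_j=\sum_{k\in n_j}w_{jk}(z_j-z_k)$. Let $\mathcal L\varphi=\mu\varphi$ with $\mu>0$ and $\max_j|\varphi_j|=1$. Put

$$\chi=\frac1N\sum_j|\varphi_j|,\qquad\kappa=\max_{(j,k)\in\mathcal E}|\varphi_j-\varphi_k|.$$

Denote by $\mathbf{Reg}_T^*$ the supremum of the global regret of the clipped iteration over all losses satisfying Assumption 2.

**Theorem 4** *On every connected graph, for all $\theta\in[0,2]$, $c\in(0,\infty]$, $T\ge2$ and $\epsilon\beta\le1/2$,*

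$$\mathbf{Reg}_T^*\ge\frac{\chi^2}{2100}\min\Big\{NKRT,\;\frac{NR^2}\epsilon+NKT\min\Big\{\frac{\sqrt\mu}\kappa\,c\sqrt{\frac\epsilon\beta},\;\frac K{\beta\mu}\Big\}\Big\}.\tag{24}$$

**Proof:** We use losses that depend on one coordinate, so we may assume $p=1$. The proof combines two instances.

In the first, $f_{i,t}(z)=-Kz$ for all $i$ and $t$. The multipliers stay at zero and every agent plays $\min\{R,(t-1)\epsilon K\}$. At least $\min\{T,R/(2\epsilon K)\}$ of these plays are at most $R/2$, so

$$\mathbf{Reg}_T^*\ge\tfrac14\min\{NKRT,\;NR^2/\epsilon\}.\tag{25}$$

The second instance drives the mode $\varphi$ at its resonant frequency. Put $\nu=\sqrt{\epsilon\beta\mu}$. By (4), $\mu\le1/2$, so $\nu\le1/2$. Define $\psi\in(0,\pi/2)$ by $\nu=2\sin(\psi/2)$. Then $\sin\psi\le\nu\le\psi$ and $\cos\psi=1-\nu^2/2\ge7/8$. Set

$$s=\frac18\min\Big\{R,\;\epsilon KT,\;\frac K{\beta\mu},\;\frac{\sqrt\mu}\kappa\,c\sqrt{\frac\epsilon\beta}\Big\},$$

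$$\zeta_t=\frac{st}{\nu T}\sin\big((t-1)\psi\big),\qquad\xi_t=\zeta_t-\zeta_{t-1}.$$

Thus $\zeta_0=\xi_1=0$, and

$$\xi_t=\frac sT\Big[(t-1)\cos\big((t-\tfrac32)\psi\big)+\frac{\sin((t-1)\psi)}\nu\Big].$$

Since $|\sin((t-1)\psi)|\le(t-1)\nu$, we have $|\xi_t|\le2s$ for $1\le t\le T+1$. Define the forcing $\gamma_t$ by

$$\xi_{t+1}=\xi_t-\epsilon\gamma_t-\nu^2(\zeta_{t-1}+\theta\xi_t).\tag{26}$$

Rearranging and substituting the formula for $\zeta_t$,

$$\begin{aligned}-\epsilon\gamma_t&=\zeta_{t+1}-2\zeta_t\cos\psi+\zeta_{t-1}+(\theta-1)\nu^2\xi_t\\&=\frac{2s\sin\psi}{\nu T}\cos\big((t-1)\psi\big)+(\theta-1)\nu^2\xi_t.\end{aligned}$$

Hence $|\gamma_t|\le2s/(\epsilon T)+2s\beta\mu\le K/2$. With the convention $\operatorname{sgn}0=0$, take the losses

$$f_{i,t}(z)=\gamma_t\varphi_iz+\frac K2\max\{0,\,-\operatorname{sgn}(\xi_t\varphi_i)\,z\}.\tag{27}$$

They are convex and $K$-Lipschitz. At $z=\xi_t\varphi_i$ the function $f_{i,t}$ is differentiable, with derivative $\gamma_t\varphi_i$.

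By induction on $t$, the iterates are $x_t=\xi_t\varphi$ and $\lambda_t=\beta\zeta_tC\varphi$. Indeed, clipping is inactive because $\beta\kappa|\zeta_t|\le\beta\kappa s/\nu\le c$. The update (7) then reduces to (26), and the primal projection is inactive because $2s\le R$.

We next compute the regret. As $\sum_i\varphi_i=0$, the linear parts of (27) cancel in the sum over $i$. If $n_+$ agents play a positive value and $n_-$ play a negative value in round $t$, then

$$\sum_if_{i,t}(z)=\frac K2\big(n_+\max\{0,-z\}+n_-\max\{0,z\}\big).$$

This function has minimum zero at $z=0$. The positive plays and the negative plays each have total magnitude $\chi N|\xi_t|/2$. Also $n_++n_-\ge\chi N$ whenever $\xi_t\ne0$. Therefore

$$\mathbf{Reg}_T\ge\frac{\chi^2NK}4\sum_t|\xi_t|.\tag{28}$$

We claim that $\sum_t|\xi_t|\ge sT/65$. If $(T-1)\psi<\pi/2$, the sum is at least $|\zeta_T|\ge2s(T-1)/\pi$, which suffices.

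Otherwise, let $n\ge1$ be the number of integers $l\ge0$ with $(l+\frac12)\pi\le(T-1)\psi$. Then $n\ge\frac23(n+\frac12)\ge T\psi/(3\pi)$. For each such $l$, let $t_l$ be the first $t$ with $(t-1)\psi\ge(l+\frac12)\pi$. We have $(-1)^l\sin((t_l-1)\psi)\ge\cos\psi\ge7/8$, so the values $\zeta_{t_l}$ alternate in sign. It follows that

$$\sum_t|\xi_t|\ge\sum_{l<n}|\zeta_{t_l}|\ge\frac78\cdot\frac{s\pi}{\nu T\psi}\cdot\frac{n^2}2\ge\frac{7sT}{144\pi}\ge\frac{sT}{65},$$

which proves the claim. By (28), $\mathbf{Reg}_T^*\ge\chi^2NKT\,(8s)/2080$.

If $\epsilon KT\le R$, then (25) alone gives (24). Otherwise the entry $\epsilon KT$ can be dropped from the definition of $s$. Then (24) follows by combining the last bound with (25), using $\min\{a,b+b'\}\le\min\{a,b\}+\min\{a,b'\}$. ■

The resonance term depends on the ratio of the step sizes. It does not vanish when the two steps tend to zero together.

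**Corollary 1** *Consider the algorithm of [1] on any connected graph, with $X=[-R,R]$, multiplier sets $[-C_\lambda,C_\lambda]$ and zero initialization. There is a constant $c_0>0$, independent of $T$ and $\epsilon$, such that its worst-case global regret is at least $c_0T$ for all $T\ge2$ and all $\epsilon\le1/(4\sqrt\Delta)$. In particular, Theorems 1 and 2 of [1] are false.*

**Proof:** Insert (8) in (24). We have $\epsilon\beta\le1/2$, $c\sqrt{\epsilon/\beta}=\sqrt{8\Delta}\,C_\lambda$ and $\beta\le2\sqrt\Delta$. The inner minimum is thus bounded below independently of $T$ and $\epsilon$. The step $\epsilon=1/\sqrt T$ of [1] is covered once $T\ge16\Delta$, and the instances satisfy Assumptions 1–5 there when $C_\lambda\ge DNK+1$. Finally, some local regret is at least as large as the global regret. ■

### B. Topology and clipping radius

On cycles and tori the upper and lower bounds coincide.

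**Corollary 2** *On $\mathbb Z_L^q$, use uniform weights, $\theta=2$ and $\tau=4qL$. For all $T\ge2$, $\epsilon\beta\le1/2$ and $c\in[4K\tau,\infty]$,*

$$\mathbf{Reg}_T^*=\Theta\Big(\min\Big\{NKRT,\;\frac{NR^2}\epsilon+NKT\min\Big\{c\sqrt{\frac\epsilon\beta},\;\frac{K\tau^2}\beta\Big\}\Big\}\Big),\tag{29}$$

*with constants depending only on $q$. The best such step sizes for a given radius yield*

$$\mathbf{Reg}_T^*=\Theta\Big(NKR\sqrt{T\min\{T,\;c/K,\;\tau^2\}}\Big).\tag{30}$$

**Proof:** The upper bound in (29) follows from (19) and the trivial bound $2NKRT$. For the lower bound, take $\varphi_j=\cos(2\pi j_1/L)$, where $j_1$ is the first coordinate of $j$. Then

$$\mu=\frac{\sin^2(\pi/L)}{2q},\qquad\kappa\le2\sin(\pi/L),\qquad\chi\ge\frac1N\sum_j\varphi_j^2=\frac12,$$

and (24) gives (29). The right side of (29) is nonincreasing in $\beta$. Setting $\beta=1/(2\epsilon)$ and minimizing over $\epsilon$ gives (30). ■

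Formula (30) identifies the source of the acceleration. For fixed $q$, $\tau$ is of order $D$. Suppose that $T\ge\tau^2$. With $c$ of order $KD$, the regret is $\Theta(NKR\sqrt{DT})$. Without clipping it is $\Theta(NKRD\sqrt T)$, even with extrapolation and the best step sizes. The radius $C_\lambda\ge DNK+1$ required in [1] is so large that it gives the same order as no clipping.

### C. Comparison with other algorithms

The next bound applies to every algorithm. It adapts the delay argument of [6]. We use nonnegative losses, so that well-informed agents cannot offset the regret of the others.

**Proposition 1** *Let $S$ and $S'$ be node sets at distance at least $r$, where $1\le r\le T$ is an integer, and let $p\ge\lfloor T/r\rfloor$. For every algorithm, possibly randomized and with unrestricted messages, some losses satisfying Assumption 2 give*

$$\mathbb E\,\mathbf{Reg}_T\ge\frac{|S||S'|}N\,KR\sqrt{rT/2}.$$

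**Proof:** Form $n=\lfloor T/r\rfloor$ consecutive blocks of $r$ rounds, and draw independent uniform signs $\sigma_1,\dots,\sigma_n$. In block $l$, give each agent in $S$ the loss $K|z^{(l)}-\sigma_lR/\sqrt n|$, where $z^{(l)}$ is the $l$th coordinate of $z$. All other losses are zero. The point with coordinates $\sigma_lR/\sqrt n$ lies in $X$ and has zero loss, so every local regret is nonnegative.

During block $l$, the plays of the agents in $S'$ are independent of $\sigma_l$. Each of these agents therefore has expected regret at least $|S|KR\,r\sqrt n$. Since $n\ge T/(2r)$, the bound holds on average over the signs, and hence for some fixed choice of them. ■

A torus of fixed dimension contains two opposite slabs that each hold a constant fraction of the nodes and are at distance $\Theta(D)$. Its lazy random walk has $\rho=\Theta(D^{-2})$. For $T\ge D$, both (20) and (23) are therefore optimal up to constants on these networks, among bounds that do not depend on $p$.

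Plain averaging cannot match them. On the torus, consider the update $x_{t+1}=\mathcal P_X[Wx_t-\epsilon g_t]$ of [4], with a constant step and the lazy walk $W=I-2\mathcal L$. With $\varphi$ as in Corollary 2, $W\varphi=(1-\rho)\varphi$. Use the losses (27) with

$$s=\min\Big\{R,\frac{\epsilon K}{2\rho}\Big\},\qquad\gamma_t=-\frac{s\rho}\epsilon,\qquad\xi_t=s\big(1-(1-\rho)^{t-1}\big).$$

The plays are again $\xi_t\varphi$, and $\sum_t\xi_t\ge sT/4$ when $T\ge4/\rho$. Both (25) and (28) apply to this update. Together they give regret $\Omega(NKRD\sqrt T)$ for every $\epsilon$. The properly tuned saddle point method is thus better than averaging by a factor of order $\sqrt D$.

## VI. Conclusion

Multipliers can coordinate online learners at the optimal speed, but not with the parameters proposed in [1]. Equal step sizes permit a resonance that makes the regret linear. Reciprocal step sizes with extrapolation restore the order $\sqrt T$. Clipping at the level dictated by the cuts of the network then gives the accelerated dependence on topology, with no blocks and no messages other than plays.

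Two limitations remain. The bound for all agents in Theorem 3(ii) uses a relayed iterate, and we do not know whether every agent attains that order by playing its own. In addition, Proposition 1 needs a dimension that grows with $T$ and two large sets that are far apart. We therefore make no claim that (20) is minimax optimal in fixed dimension or on every graph.
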